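# Jordan Canonical Forms of Anti-commuting Solutions of the Yang-Baxter-like Matrix Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an arbitrary complex square matrix $A$, we determine which Jordan canonical forms occur among the anti-commuting solutions of $AXA=XAX$. The criterion is the solvability in integers of a fixed system of inequalities. As a consequence, the anti-commuting solutions have exactly the same Jordan forms as the commuting solutions $Y$ with $A^3Y=0$.

## 1. Introduction

Let $A$ be an $n\times n$ complex matrix. The *Yang-Baxter-like matrix equation*
$$AXA=XAX \tag{1}$$
takes its name from the equation of Yang [12] and Baxter [2]. A solution $X$ is *commuting* if $AX=XA$, and *anti-commuting* if $AX=-XA$.

Commuting solutions for general $A$ are treated in [5]. Non-commuting solutions have been studied for special classes, such as matrices with one or two Jordan blocks [10] and matrices with $A^r=tA^2$ [4]. Abdalrahman, Zhu, Ding and Huang [1] showed that the anti-commuting solutions are supported on the nilpotent part of $A$, where a system of quadratic equations remains. Anti-commuting pairs without the relation (1) are studied in [3].

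If $A$ and a solution $X$ are both nonsingular, then $X=(AX)A(AX)^{-1}$, so the Jordan form of $X$ is known in advance. Nonzero anti-commuting solutions exist only for singular $A$, where this argument fails. We therefore ask: *which Jordan forms can an anti-commuting solution have?* The closest earlier result is due to Oblak [11], who settled the case of nilpotent matrices with $AX=XA=0$. For commuting nilpotent pairs, see the survey [8] and the classification for hook partitions in [7].

The main result, Theorem 3.6, answers the question for every $A$. Its criterion also describes the commuting solutions annihilated by $A^3$, so every anti-commuting solution is similar to a commuting solution of the same equation. Eliminating the integer parameters gives explicit linear inequalities. These are always necessary, and they are sufficient under a parity condition.

Our approach has two parts. For necessity, we attach several bilinear forms to a solution and compare their ranks. For sufficiency, we glue Jordan chains together and then border the resulting matrices. Gluing at single end vectors is the string and band construction of Gelfand and Ponomarev [6], and gives $AX=XA=0$. Two further operations make $AX$ and $AXA$ nonzero.

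Section 2 collects preliminary lemmas, and Section 3 proves the main theorem and its corollaries. Examples are given in Section 4 and conclusions in Section 5.

## 2. Preliminary Results

Throughout, $q=1$ or $q=-1$. We call $(A,X)$ a *$q$-pair* if
$$AX=qXA,\qquad AXA=XAX,\qquad A^3X=0 .$$
Given the first equality, the second is equivalent to $A^2X=AX^2$.

**Lemma 2.1.** *If $X$ is an anti-commuting solution of (1), then $(A,X)$ is a $(-1)$-pair. For any $q$-pair, the matrices $S=AX$ and $W=A^2X$ satisfy*
$$AS=SX=W,\qquad XS=SA=qW,\qquad AW=WA=XW=WX=0 .$$

**Proof** The first two defining equalities give $W=A^2X=AX^2$ and the formulas involving $S$. The two expressions for $W$ give $WA=qAW$ and $WA=AW$, so $AW=0$ is automatic when $q=-1$. Finally, $XW=WX=A(AX^2)=AW$. $\Box$

It follows that $(X,A)$ and $(A^T,X^T)$ are $q$-pairs whenever $(A,X)$ is. Let $V$ and $V^*$ be the spaces of column and row vectors. A star on any other letter merely labels a space of rows, and "dually" refers to the same argument with rows and columns exchanged. The rank of a bilinear form $\beta$ on $U^*\times U$ is written $r_\beta(U^*,U)$.

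The next lemma restates a rank formula from [9] and Sylvester's inequality.

**Lemma 2.2.** (i) *Let $K\subset U$ and $K^*\subset U^*$ be subspaces, and put*
$$L=\{u\in U:\beta(K^*,u)=0\},\qquad L^*=\{\phi\in U^*:\beta(\phi,K)=0\}.$$
*Then*
$$r_\beta(U^*,U)=r_\beta(K^*,K)+\dim\frac{U}{K+L}+\dim\frac{U^*}{K^*+L^*}+r_\beta(L^*,L).$$

(ii) *Let $Y^*$ and $Y$ be spaces of rows and columns of length $m$ whose product pairing has rank $r$. Then $\dim Y+\dim Y^*\le m+r$. If $Y_0\subset Y$ and $Y_0^*\subset Y^*$ lie in the kernels of this pairing, then $r+\dim Y_0+\dim Y_0^*\le m$.*

**Proof** (i) Factoring out the kernels of $\beta$ changes no term, so let $\beta$ be nondegenerate of order $m$. Put $a=\dim K$, $a^*=\dim K^*$ and $r=r_\beta(K^*,K)$. Then $\dim L=m-a^*$ and $\dim (K\cap L)=a-r$, and dually. The four terms are therefore $r$, $a^*-r$, $a-r$ and $m-a-a^*+r$.

(ii) The first claim is Sylvester's inequality. The second follows since $\dim Y\ge r+\dim Y_0$, and dually. $\Box$

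Next we describe the bordering. Let $N$ be $l\times l$, let $b$ be $l\times e$, let $c$ be $e\times l$, and let $\Gamma$ be $e\times e$. Define $\hat N$ on $\mathbb C^e\oplus\mathbb C^e\oplus\mathbb C^l\oplus\mathbb C^e\oplus\mathbb C^e$ by
$$\hat N(x_1,\dots,x_5)=(0,\ x_1,\ bx_1+Nx_3,\ x_2,\ \Gamma x_2+cx_3+x_4). \tag{2}$$
Computing the powers shows that, for any $\Gamma$,
$$\operatorname{rank}\hat N=\operatorname{rank}N+3e,\qquad \operatorname{rank}\hat N^2=\operatorname{rank}N^2+2e, \tag{3}$$
$$\operatorname{rank}\hat N^j=\operatorname{rank}\begin{bmatrix}N^j&N^{j-1}b\\ cN^{j-1}&cN^{j-2}b+\delta_{j3}I\end{bmatrix}\qquad (j\ge3). \tag{4}$$
By (3), $\hat N$ and $N$ have the same number of blocks $J_1(0)$.

**Lemma 2.3.** *Let $(A_0,X_0)$ be a $q$-pair with $A_0^2X_0=0$, $A_0X_0b=0$ and $cA_0X_0=0$. Then there is a $q$-pair whose members are similar to matrices (2) with $N=A_0$ and $N=X_0$, respectively.*

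**Proof** Let $A$ be given by (2) with $N=A_0$ and $\Gamma=0$, and put
$$Xx=\big(0,\ qx_1,\ X_0(x_3-bx_2),\ x_2-cX_0(x_3-bx_2),\ qx_4\big).$$
Direct computation gives
$$AXx=(0,0,A_0X_0x_3,qx_1,x_2)=qXAx,\qquad A^2Xx=(0,0,0,0,qx_1)=AX^2x .$$
Thus $(A,X)$ is a $q$-pair. In the coordinates $(qx_1,\ x_2,\ bx_2-x_3,\ x_4+cx_3,\ qx_5)$, the map $X$ has the form (2) with $N=X_0$ and $\Gamma=-cb$. $\Box$

A Jordan chain $u,Nu,\dots,N^{j-1}u$ for the eigenvalue $0$ has *length* $j$. Its *ends* are the *top* $u$ and the *bottom* $N^{j-1}u$.

Let $N$ be nilpotent, with a fixed Jordan basis. Suppose that each nonzero column $b_i$ of $b$ is a multiple of a top, and each nonzero row $c_i$ of $c$ is a multiple of the coordinate functional of a bottom. We say that this end is *marked* by $i$, and we assume that no top and no bottom is marked twice.

A mark is *long* if its chain has length at least $3$. Let $\lambda_i$ be the number of long marks of $i$. Let $Q$ be obtained from $I+cNb$ by deleting column $i$ whenever $b_i$ is a long mark, and row $i$ whenever $c_i$ is a long mark.

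**Lemma 2.4.** *Form a list of sizes by lengthening each chain by the number of its long marks, and adjoining $4-\lambda_i$ for $i=1,\dots,e$. Suppose that $\operatorname{rank}Q=\#\{i:\lambda_i=0\}-\delta$ and that the list contains $\delta$ disjoint pairs $(4,2)$. Replacing these pairs by $(3,3)$ gives the Jordan block sizes of $\hat N$.*

**Proof** We compare ranks of powers. The first two powers are covered by (3). In (4), each nonzero entry of $N^{j-1}b$ is alone in its row, each nonzero entry of $cN^{j-1}$ is alone in its column, and each nonzero entry of $N^j$ is alone in both. Hence the rank is the sum of $\operatorname{rank}N^j$, the number of marks on chains of length at least $j$, and the rank of the lower right block with the lines of those marks deleted.

For $j\ge4$, the last summand counts the chains of length $j-1$ marked at both ends. For $j=3$, it is $\operatorname{rank}Q$. These are the ranks given by the list, except that the cube has rank smaller by $\delta$. Replacing $(4,2)$ by $(3,3)$ lowers the rank of the cube by one and changes no other rank. $\Box$

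## 3. Jordan Forms of the Anti-commuting Solutions

Let $A$ and $B$ be $n\times n$ complex matrices. For $j\le4$, let $m_j$ be the number of blocks $J_j(0)$ in the Jordan form of $A$. Let $m_5$ be the number of blocks $J_j(0)$ with $j\ge5$. Define $m_j'$ in the same way for $B$, and put
$$P=\operatorname{rank}A^2-m_1',\qquad P'=\operatorname{rank}B^2-m_1 .$$

Consider nonnegative integers $d\le k\le e$, $f$, $y,g,z$ and $y',g',z'$. The *mirror* of a formula is obtained by exchanging primed and unprimed letters, keeping $d,k,e,f$ fixed. Put
$$\Theta=\min\{y'+\min(g,g'),\ 2f-y-\max(g,g')\},$$
$$\nu=\max\{0,\ 2e-d-k-2(m_2'-y')-(m_3'-g')\},$$
and let $\Theta'$ and $\nu'$ be their mirrors. We call $(A,B)$ *admissible* if the integers can be chosen so that the following conditions and their mirrors hold:
$$y+2g+z=2f,\qquad y\le m_2,\qquad g\le m_3, \tag{5}$$
$$d\le m_4,\qquad k\le m_4+\min\{m_3-g,\ 2m_5\}, \tag{6}$$
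$$e+y+g\le m_2+m_3+m_4,\qquad 2e+g+z\le m_3+2m_4+2m_5, \tag{7}$$
$$P\le 2e+\Theta-\nu. \tag{8}$$

We first extract such integers from a given $q$-pair $(A,X)$.

Let $e=\operatorname{rank}W$, and let $H$ and $H^*$ be the right and left kernels of $W$. Let $f$ be the rank of the form $\phi St$ on $H^*\times H$, and let $K\subset H$ and $K^*\subset H^*$ be its kernels. By Lemma 2.1, $XV\subset K$ and $V^*X\subset K^*$.

Next put
$$D=\{t: St\in A^2V\},\qquad D^*=\{\phi:\phi S\in V^*A^2\},\qquad D_0=D\cap H,\qquad D_0^*=D^*\cap H^*.$$
For $t\in D$ and $\phi\in D^*$, we write $St=A^2v$ and $\phi S=\psi A^2$. Multiplying by $A$ and by $X$ gives
$$A^3v=Wt=qWv,\qquad \psi A^3=q\phi W=q\psi W. \tag{9}$$
The form
$$\gamma(\phi,t)=\psi A^2v=\phi Sv=\psi St$$
is well defined on $D^*\times D$. If $t\in K$, then $St=Wu$ for some $u$, and we may take $v=Xu$. Hence $K\subset D_0$ and $\gamma(D_0^*,K)=0$, and dually. Define
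$$s=\dim H/D_0,\qquad s^*=\dim H^*/D_0^*,$$
$$y=s+s^*,\qquad g=r_\gamma(D_0^*,D_0),\qquad z=2f-y-2g.$$
Since $g\le f-s$ and $g\le f-s^*$, we have $z\ge0$. The pair $(X,A)$ has the same $W,H,K,e,f$, and it defines $y',g',z'$ in the same way.

Finally, put
$$T=\big(\ker(A^3-qW)+H\big)\cap\big(\ker(X^3-qW)+H\big),$$
and define $T^*$ dually. Let $p=\dim T/H$ and $p^*=\dim T^*/H^*$. Let $d$ be the rank of the form $\phi Wt$ on $T^*\times T$, and let $k=p+p^*-d$. Clearly $d\le k$, and $k\le e$ by Lemma 2.2 (ii).

**Lemma 3.1.** *Let $\alpha(\psi,v)=\psi A^2v$ on $H^*\times H$, and form $L,L^*$ from $K,K^*$ as in Lemma 2.2 (i). Then*
$$r_\alpha(L^*,L)=g,\qquad r_\alpha(H^*,H)=r_\alpha(K^*,K)+2f-y-g .$$

**Proof** Since $WV=SXV\subset SH$, the space $K^*$ is the annihilator of $SH$ in $V^*$. Thus $L=\{v\in H:A^2v\in SH\}$. By (9), this is the set of all $v$ attached to vectors $t\in D_0$. The dual statement holds too, so $r_\alpha(L^*,L)=g$.

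Since $\ker A^2\subset L$, a row $\phi\in H^*$ satisfies $\phi SL=0$ exactly when $\phi\in D_0^*$ and $\gamma(\phi,D_0)=0$. Such rows have codimension $s^*+g$ in $H^*$. Hence $\dim H/(K+L)=f-s^*-g$, and dually. Now apply Lemma 2.2 (i). $\Box$

**Lemma 3.2.** *Conditions (5), (6) and (7) hold, and*
$$\dim D/D_0+\dim D^*/D_0^*\ \ge\ 2e-2(m_2-y)-(m_3-g). \tag{10}$$

**Proof** Fix a Jordan basis of $A$. Let the columns of $F_j$ be the tops of the chains of length $j$, and let the rows of $G_j$ be the coordinate functionals of their bottoms. The spectral projection for the eigenvalue $0$ is
$$\Pi=\sum_j\ \sum_{i+l=j-1}A^iF_jG_jA^l .$$
Since $XA^3=0$, we have $qW=XAX=XA\Pi X$. Only four terms survive:
$$W=SF_2G_2S+SF_3G_3W+qWF_3G_3S+qWF_4G_4W. \tag{11}$$
Let $U=\ker(G_3W)$ and $U^*=\{\phi:\phi WF_3=0\}$, with codimensions $a$ and $a^*$.

*Chains of length 2.* The left kernel of $A^2$ is spanned by the rows of $G_1$ and of $G_jA^{j-2}$, $G_jA^{j-1}$ for $j\ge 2$. Multiplying these by $S$ leaves only $G_2S$ and $G_3W$. Hence
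$$D=\{t\in U:G_2St=0\},\qquad s=\dim G_2SH,$$
and dually $s^*=\dim H^*SF_2$. On $U^*\times U$, equality (11) reads
$$\phi Wt=(\phi SF_2)(G_2St)+q(\phi WF_4)(G_4Wt).$$
So the first product vanishes when $t\in H$ or $\phi\in H^*$. By Lemma 2.2 (ii), its rank is at most $m_2-y$. Therefore $y\le m_2$ and
$$e-a-a^*\le m_2-y+m_4. \tag{12}$$
Also $\dim G_2SU\le m_2-s^*$, so $D$ has codimension at most $a+m_2-s^*$. Since $D_0$ has codimension $e+s$,
$$\dim D/D_0\ge e-a-(m_2-y), \tag{13}$$
and dually.

*Chains of length 3.* For $t\in D_0$ and $\phi\in D_0^*$, equality (9) gives $A^3v=0$ and $\psi A^3=0$. Therefore
$$\gamma(\phi,t)=\psi A^2\Pi v=(\phi SF_3)(G_3St).$$
The space $G_3WV=G_3SXV\subset G_3SK$ lies in the kernel of this pairing, and dually so does $V^*WF_3$. Lemma 2.2 (ii) gives
$$g+a+a^*\le m_3,\qquad \dim G_3SD_0+\dim D_0^*SF_3\le m_3+g. \tag{14}$$
Together with (12) and (13), this proves (5), (10) and the first part of (7).

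The space $SH$ has dimension $e+f$. It lies in $\ker A\cap AV$, which is spanned by the bottoms of the chains of length at least $2$. The kernel of $G_2$ on $SH$ is $SD_0$, so
$$e+f\le s+\dim G_3SD_0+m_4+m_5 .$$
Adding the dual inequality and using (14) gives the second part of (7).

*Chains of length 4.* Let $Z=T\cap\ker(A^3-qW)$, so that $T=Z+H$, and define $Z^*$ dually. For $v\in Z$ and $\psi\in Z^*$, we have $A^4v=0$ and $\psi A^4=0$. Hence
$$\psi Wv=q\psi A^3\Pi v=q(\psi A^3F_4)(G_4A^3v).$$
Consequently $d\le m_4$ and $\dim G_4A^3Z+\dim Z^*A^3F_4\le m_4+d$.

Let $v\in Z$ with $G_4A^3v=0$. Then $Wv=qA^3v$ lies in the span of the bottoms of the chains of length at least $5$. Moreover, $v$ has no component on a top of a chain of length at least $4$, so $Wv$ also lies in the range of $WF_3$. Thus
$$p=\dim A^3Z\le\dim G_4A^3Z+\min\{m_5,a^*\}.$$
Adding the dual inequality gives $k\le m_4+\min\{2m_5,\ a+a^*\}$, and (6) follows from (14). $\Box$

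**Proposition 3.3.** *Every $q$-pair $(A,X)$ is admissible.*

**Proof** By Lemma 3.2 and symmetry, it remains to prove the mirror of (8), namely
$$\operatorname{rank}X^2-m_1\le 2e+\Theta'-\nu'.$$
For $t\in D$ and $\phi\in D^*$, the vectors $Xt-Av$ and $\phi X-q\psi A$ lie in the right and left kernels of $A$. Their product is $\beta(\phi,t)$, where
$$\beta=\xi-q\gamma,\qquad \xi(\phi,t)=\phi X^2t.$$
The pairing between the two kernels of $A$ has rank $m_1$, so $m_1\ge r_\beta(D^*,D)$.

Suppose that $t\in D$ and $\beta(D_0^*,t)=0$. Taking $\phi\in V^*X$ and using (9), we get $X^3t=qWt$. By (9) again, $v\in\ker(A^3-qW)$ and $t-qv\in H$. Hence $t\in T$, and dually for rows. Apply Lemma 2.2 (i) to $D_0\subset D$ and $D_0^*\subset D^*$. The two middle terms have sum at least
$$\dim D/D_0+\dim D^*/D_0^*-p-p^* .$$
Since $p+p^*=d+k$, inequality (10) yields
$$m_1\ge\rho+\nu',\qquad\text{where }\rho=r_\beta(D_0^*,D_0).$$

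Put $r=r_\xi(H^*,H)$, so that $r\ge\operatorname{rank}X^2-2e$. It suffices to show $\rho\ge r-\Theta'$. Let $L,L^*$ be the spaces of Lemma 3.1 for the pair $(X,A)$. Then
$$r_\xi(L^*,L)=g',\qquad r_0:=r_\xi(K^*,K)=r-(2f-y'-g').$$

Extend $\gamma$ to $H^*\times H$ by zero on complements of $D_0^*$ and $D_0$. Then $r_\beta(H^*,H)\ge r-g$. In Lemma 2.2 (i) for $K\subset H$ and $K^*\subset H^*$, the forms $\beta$ and $\xi$ have the same first three terms, so also $r_\beta(H^*,H)\ge r-g'$. Restriction to $D_0^*\times D_0$ lowers the rank by at most $y$. Hence
$$\rho\ge r-y-\min(g,g').$$

Finally, apply Lemma 2.2 (i) to $K\subset D_0$ and $K^*\subset D_0^*$. With $L_0=L\cap D_0$ and $L_0^*=L^*\cap D_0^*$, it gives
$$\rho=r_0+\mu+r_\beta(L_0^*,L_0),$$
where $\mu$ is the sum of the two middle terms. On $L_0^*\times L_0$, the form $\gamma$ has rank at least $g-\mu$, while $\xi$ has rank at most $g'$. Therefore
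$$\rho\ge r_0+\max\{0,g-g'\}=r-\big(2f-y'-\max(g,g')\big).$$
The two bounds give $\rho\ge r-\Theta'$. $\Box$

For the converse, we distribute the nilpotent blocks of $A$ among the $e$ indices of the bordering. Give $d$ indices *level* $0$, give $k-d$ indices level $1$, and give $e-k$ indices level $2$. *Reserve* $y$ blocks of size $2$ and $g$ blocks of size $3$. Regard each block of size at least $5$ as two *halves*, each denoted by $h$.

A *core* is one of the following collections of unreserved blocks and halves. The last column will be used in the construction.

| Core | Weight | Chain that it contributes |
|---|---|---|
| $(4)$ | 0 | none |
| $(3,4)$ | 1 | length 3, one end marked |
| $(3,h)$ | 1 | the block of $h$, shortened by 1, one end marked |
| $(2,h,h)$ | 2 | the block of both halves, shortened by 2, both ends marked |
| $(2,4)$ | 2 | length 2, both ends marked |
| $(3,3)$ | 2 | length 2, both ends marked |

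**Lemma 3.4.** *Under (5), (6) and (7), the indices can be given disjoint cores, each of weight at most the level of its index, so that:*

(i) *if some weight is smaller than its level, then all unreserved blocks of size $3$ are used;*

(ii) *if some unreserved block of size $2$ is unused, then every index of level $2$ has weight $2$, except for at most one index, whose core is $(3,h)$.*

**Proof** If $m_4\ge e$, give every index the core $(4)$. Otherwise, give $(4)$ to the $m_4$ indices of lowest level. Put $e_1=e-m_4$, $n_2=m_2-y$ and $n_3=m_3-g$. By (7),
$$e_1\le n_2+n_3,\qquad 2e_1\le n_3+2m_5.$$
Give $(3,h)$ to the next $\min\{n_3,2m_5,e_1\}$ indices. By (6), these have level at least $1$, and any remaining indices have level $2$. Give the remaining indices $(3,3)$ if $2m_5\le n_3$, and $(2,h,h)$ otherwise. The displayed inequalities show that there are enough blocks and halves.

So assignments exist. Choose one of maximal total weight. An unused block of size $3$ would allow us to replace $(4)$ by $(3,4)$, or a core of weight $1$ by $(3,3)$. This proves (i). At level $2$, an unused block of size $2$ would allow us to replace $(4)$ or $(3,4)$ by $(2,4)$, or two cores $(3,h)$ by $(3,3)$ and $(2,h,h)$. This proves (ii). $\Box$

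We allocate the halves so that the two halves in each core $(2,h,h)$ come from one block.

**Proposition 3.5.** *If $(A,B)$ is admissible, then there is a $q$-pair $(A,X)$ with $X$ similar to $B$.*

**Proof** It suffices to build a $q$-pair that has the required Jordan blocks apart from $J_1(0)$, and for which at least one of $P,P'$ is no smaller than its value for $(A,B)$. Such a pair has order at most $n$, so we can add a zero direct summand and conjugate.

The numbers $P,P'$ are additive in direct sums. They vanish on the $q$-pairs $(C,0)$ and $(0,C)$ with $C$ nonsingular, so only nilpotent blocks need attention. Both equal $1$ on the $q$-pair $(J_3(0),\ qE_{12}+E_{23})$, where the $E_{ij}$ are matrix units. Split off $\min(g,g')$ copies of this pair. This subtracts the same number from $f,g,g',m_3,m_3',P,P'$ and preserves all conditions. By symmetry we may now assume $g'=0$, so that
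$$\Theta=\min\{y',z+g\},\qquad \Theta'=\min\{y,z'-g\}.$$

We construct a pair $(A_0,X_0)$ on a basis of *vertices*, and then border it. The vertices lie on $A$-chains and $X$-chains, which describe $A_0$ and $X_0$. Which end of a chain is its top is decided in Step 4.

*Step 1: chains.* Choose cores for $A$ and for $B$ by Lemma 3.4. The $A$-chains are those in the table, together with a chain of length $j$ for each block of size $j\ge2$ untouched by cores. A block shared by two cores $(3,h)$ is shortened by $2$ and marked at both ends. The $X$-chains come from $B$ in the same way.

Call every unmarked end of a chain of length at least $4$ *wide*. On each chain of length $3$ with an unmarked end, call one such end wide. With no cores there would be $m_3+2m_4+2m_5$ wide $A$-ends, and each core removes two. By (7), there are at least $z+g$ wide $A$-ends and at least $z'$ wide $X$-ends.

*Step 2: sites.* Give each index as many *sites* as the larger of the weights of its two cores. Place the marked ends of each core at distinct sites of its index.

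Next, fill sites that lack an $A$-end with ends of the unreserved, unused blocks of size $2$, as long as these ends last. Call these ends *helpers*. Do the same for $X$, and identify any two ends at the same site.

There are at most $2e-d-k$ sites. If one of them lacks an $X$-end, then Lemma 3.4 (i) and the table show that exactly $2(m_2'-y')+(m_3'-g')$ sites have an $X$-end. So at most $\nu$ sites lack an $X$-end. Likewise, at most $\nu'$ lack an $A$-end.

*Step 3: squares.* A *square* consists of four vertices with
$$A_0t=u,\qquad X_0u=qs,\qquad X_0t=w,\qquad A_0w=s. \tag{15}$$
Here $t$ is a top of both its chains, and $s$ is a bottom of both its chains.

An *$A$-port* consists of the two outermost vertices at a wide $A$-end, together with a reserved $X$-chain of length $2$. An *$X$-port* is defined symmetrically. A port supplies the two arrows of (15) at $u$ if its wide end is an $A$-top or an $X$-bottom. Otherwise it supplies the two arrows at $w$.

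Put $\theta=\Theta$ and $\theta'=\max\{0,\Theta'\}$. Form $\theta$ $A$-ports and $\theta'$ $X$-ports, and pair them into squares. If $\theta+\theta'$ is odd, then one port is left over, and $\theta+\theta'<y'+z'=2f$. There are three cases.

(a) *$\theta=z+g$ and $g=0$.* Here $y-z'=y'-z\ge0$, so $\theta'=z'$, and oddness forces $y>\theta'$ and $y'>\theta$. A spare reserved chain of length $2$ from each matrix supplies the missing two arrows.

(b) *$\theta<z+g$.* Then $\theta=y'$, so $\theta'<z'$, and there are spare wide ends $o_A$ and $o_X$. Place the leftover port at $u$, make $o_X$ the top $t$ with successor $w$, and make $o_A$ the bottom $s$.

(c) *$\theta=z+g$ and $g\ge1$.* Arrange that the leftover port uses a reserved $A$-chain of length $3$, and let this chain be $t,u,s$. If $z'>\theta'$, take $t,w$ from a spare wide $X$-end. Otherwise $z'=0$, so $\Theta'\le-1$ and $y'>\theta$. We then take $t,w$ to be a spare reserved $X$-chain of length $2$, and call this the *exceptional case*.

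In (b) and (c) we call the square *special*. Its vertex $w$ lies on no $A$-chain, and we add the arrow $A_0w=s$.

*Step 4: orientation.* Identify the remaining $A$-ends and $X$-ends in pairs, until one kind is exhausted.

Regard the chains, other than those of length $2$ inside squares, as the edges of a graph. Two ends give the same node if they are identified or belong to the same non-special square. Every node has degree at most $2$, so the graph consists of paths and cycles. Direct each component. Let $A$-chains run from top to bottom along this direction, and $X$-chains against it.

Identified ends are now both tops or both bottoms. Of two paired ports, one falls at $u$ and the other at $w$. If an index has two sites, they are the ends of one chain from a core of weight $2$, so one is a top and the other is a bottom.

The ends in a special square are extremities of paths. In (c), the chain $t,u,s$ is a component by itself, and at most one other end is prescribed, so there is no conflict. In (b), we need $o_A$ and $o_X$ to be terminal and the wide end $o$ of the port to be initial. This is possible unless $o_A$ and $o_X$ lie on the same path. In that event, exchange the roles of $o$ and whichever of $o_A,o_X$ belongs to the same matrix.

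Let $A_0$ and $X_0$ send each vertex to its successor on the corresponding chain, or to $0$ if there is none, subject to (15). In a chain contributed by a core $(3,3)$, give the arrow the coefficient $-1$.

*Step 5: verification.* The only vertices entered by an $A$-arrow and left by an $X$-arrow are the vertices $u$ of the squares. The only vertices entered by an $X$-arrow and left by an $A$-arrow are the vertices $w$. This holds because every port contains a whole chain of length $2$, and no $A$-arrow enters the vertex $w$ of a special square. Thus $A_0X_0$ and $qX_0A_0$ both send each $t$ to its $s$ and annihilate all other vertices. So $(A_0,X_0)$ is a $q$-pair with $A_0^2X_0=0$.

In a special square, subtract from $w$ the predecessor of $s$ on its $A$-chain. This gives a Jordan basis of $A_0$, up to signs, and does not affect the sites or their coordinate functionals.

Let $b_i$ be the top site of index $i$, and let $c_i$ be the coordinate functional of its bottom site. Take either to be zero if that site is absent. No site belongs to a square, so Lemma 2.3 gives a $q$-pair $(\hat A,\hat X)$.

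We apply Lemma 2.4 to $A_0$. The cores $(4)$, $(2,4)$ and $(3,3)$ give diagonal entries $1$, $2$ and $0$ in $Q$, respectively, and all other diagonal entries are deleted. An off-diagonal entry arises only from a chain whose two ends are helpers. By Lemma 3.4 (ii), each index has at most one helper, and all but at most one of the indices with a helper have the core $(4)$. Each off-diagonal entry therefore lies in a $2\times2$ unit triangular block, or in a $1\times2$ or $2\times1$ block that already contains a diagonal $1$. These entries do not affect the rank.

Hence $\delta$ is the number of cores $(3,3)$, and Lemma 2.4 restores exactly the blocks used by the cores. The same holds for $X_0$.

It remains to estimate $P$ or $P'$. By (3), the value of $P$ for $(\hat A,\hat X)$ equals
$$2e+\#\{\text{interior vertices of $A$-chains lying on $X$-chains}\}-\#\{\text{$A$-ends lying on no $X$-chain}\}.$$
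Each $A$-port contributes one to the first count. If the $A$-ends were exhausted in Step 4, this value is at least $2e+\Theta-\nu$.

If the $X$-ends were exhausted, the value of $P'$ is similarly at least $2e+\theta'-\nu'$, or at least $2e-1-\nu'$ in the exceptional case. Either way it is at least $2e+\Theta'-\nu'$. Condition (8) or its mirror completes the proof. $\Box$

Lemma 2.1 and Propositions 3.3 and 3.5 give the main theorem.

**Theorem 3.6.** *For any $n\times n$ complex matrices $A$ and $B$, the following are equivalent:*

(i) *$B$ is similar to an anti-commuting solution of $AXA=XAX$;*

(ii) *$B$ is similar to a commuting solution $Y$ of this equation with $A^3Y=0$;*

(iii) *$(A,B)$ is admissible.*

*In particular, every anti-commuting solution is similar to a commuting solution.*

**Remark 1.** The last assertion fails for general solutions. For $A=\operatorname{diag}(1,0)$, the matrix $J_2(0)$ solves (1), whereas every commuting solution is diagonal.

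**Remark 2.** The choice $e=f=0$ corresponds to $AX=0$, the setting of [11]. The criterion then reduces to $P\le0$ and $P'\le0$.

We now eliminate the integer parameters. Put
$$u_1=m_4,\qquad u_2=m_4+\min\{m_3,2m_5\},\qquad u_3=m_3+2m_4+\min\{2m_2+m_3,\,2m_5\}.$$
Let $v_i=\min\{u_i,u_i'\}$, which is its own mirror, and let $\tau=v_1+v_2+2m_2'+m_3'$. Consider the inequality
$$P\le\min\Big\{m_3+2m_4+2m_5,\ \ v_3+m_2',\ \ \tau,\ \ \frac{v_3+\tau}{2}\Big\}. \tag{16}$$

**Corollary 3.7.** *If $B$ is similar to an anti-commuting solution of (1), then (16) and its mirror hold. The converse is true when $v_3$ and $P$ are even. In general, these two inequalities are equivalent to the admissibility of $(A\oplus A,B\oplus B)$, and they imply that of $(A\oplus 0_2,B\oplus0_2)$.*

**Proof** Conditions (5)–(8) and their mirrors give
$$P\le 2e+g+z,\qquad P\le v_3+y',\qquad P\le\tau-y'.$$
With (7) and $0\le y'\le m_2'$, these imply (16). The mirror follows by symmetry.

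Conversely, let $e=\lfloor v_3/2\rfloor$. Suppose that even integers $\bar P\ge P$ and $\bar P'\ge P'$ satisfy (16) and its mirror with $2e$ in place of $v_3$. Take
$$d=v_1,\qquad k=v_2,\qquad g=g'=0,$$
$$y'=z=\max\{0,\bar P-2e\},\qquad y=z'=\max\{0,\bar P'-2e\},\qquad f=(y+z)/2.$$
Since $u_1\le u_2\le u_3/2$, we have $d\le k\le e$. Conditions (5) and (6) are immediate. Conditions (7) and (8) follow from the relations
$$2e+z=\max\{2e,\bar P\},\qquad \bar P+y'\le\tau,$$
$$2e+2y'\le\max\{v_3,\tau\}\le2(m_2'+m_3'+m_4')$$
and their mirrors. So the pair is admissible.

The formula $m_1=n-2\operatorname{rank}A+\operatorname{rank}A^2$ shows that $P\equiv P' \pmod 2$. If $v_3$ and $P$ are even, we can thus take $\bar P=P$ and $\bar P'=P'$. Since (16) is homogeneous, the statement about doubling follows. Adding $0_2$ lowers $P$ and $P'$ by $2$, and we then take the even members of $\{P-2,P-1\}$ and $\{P'-2,P'-1\}$. $\Box$

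**Remark 3.** The pair $A=B=J_4(0)$ is admissible, and $X=-E_{12}+E_{23}-E_{34}$ is a corresponding anti-commuting solution. It is missing from the case $n=4$ of [1, Theorem 3.2], although it occurs as a block in [1, Example 4.2].

## 4. Numerical Examples

In this section a nilpotent Jordan form is recorded by its list of block sizes.

**Example 4.1.** Let $A$ have type $(4,3)$, as in [1, Example 4.2]. The first bound in the mirror of (16) says $\operatorname{rank}B^4\le m_1$, so $B^4=0$. This leaves eleven types. The type $(3,3,1)$ is impossible, since it has $P'=2$ and $\tau'=1$.

The other ten types all occur. Take $d=k=e=m_4'$, $g=g'=m_3'$ and $y=z'=0$. Put $y'=z=2$ if $m_2'\ge2$, and $y'=z=0$ otherwise. With $f=g+z/2$, all conditions hold.

**Example 4.2.** To realize the types $(3,3)$ and $(4,2)$, take $e=1$ and all other parameters zero. The cores are $(3,3)$ and $(2,4)$. Lemma 2.3 with $q=-1$ gives
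$$A=\begin{bmatrix}0&0&0&0&0&0\\1&0&0&0&0&0\\1&0&0&0&0&0\\0&0&-1&0&0&0\\0&1&0&0&0&0\\0&0&0&1&1&0\end{bmatrix},\qquad X=\begin{bmatrix}0&0&0&0&0&0\\-1&0&0&0&0&0\\0&0&0&0&0&0\\0&-1&1&0&0&0\\0&2&-1&0&0&0\\0&0&0&0&-1&0\end{bmatrix}.$$
Here $AX=-XA=E_{62}-E_{51}$ and $AXA=XAX=E_{61}$. Both matrices have rank $4$, while $A^3=0$ and $X^3=2E_{61}$.

**Example 4.3.** The parity condition in Corollary 3.7 cannot simply be dropped. Let $A$ and $B$ have types $(3,2)$ and $(4,1)$. Then
$$P=0,\qquad P'=2,\qquad (v_1,v_2,v_3)=(0,0,1),\qquad \tau'=3,$$
so (16) and its mirror hold. However, (7) forces $e=0$, and $g'\le m_3'=0$. The mirror of (8) would then give $P'\le y\le1$.

Thus no anti-commuting solution for $A$ has type $(4,1)$. Nevertheless, $A\oplus A$ has one of type $(4,4,1,1)$.

## 5. Conclusions

We have determined the Jordan forms of the anti-commuting solutions of (1) for every complex matrix $A$. Whether a matrix $B$ is similar to such a solution depends only on the ranks of $A^2$ and $B^2$ and on five block counts for each matrix. The sign in $AX=\pm XA$ has no effect on the answer once $A^3X=0$ is imposed, and anti-commutativity imposes it automatically.

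Our arguments use $A^3X=0$ throughout. They do not determine the Jordan forms of commuting solutions with $A^3X\ne0$, or of general non-commuting solutions.
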